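# A short proof of the Crimmins–Fienup theorem on phase retrieval with separated supports

Claude

*Autonomous unpublished manuscript*

Crimmins and Fienup described how two square-integrable functions of one variable with equal Fourier modulus are related when both vanish outside the same finite union of suitably separated bounded intervals and one of them is nonzero on every interval. Their theorem is proved here in full by a shorter argument, which uses the quotients of the transforms of corresponding parts and does not assume the zero-flipping theorem.

## INTRODUCTION

In phase retrieval one is given $|F(u)|$ for real $u$, where

$$F(w)=\int_{-\infty}^{\infty} f(x)e^{-iwx}\,\mathrm{d}x,$$

and asks what can be said about $f$. Here $f$ is a complex-valued, square-integrable function of one real variable with compact support. Its transform $F$ is therefore an entire function of $w=u+iv$.

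Akutowicz,[1] Walther,[2] and Hofstetter[3] found that the transforms of two such functions with equal Fourier modulus differ only by an exponential factor and by the flipping of nonreal zeros to their complex conjugates. Greenaway[4] proposed using a gap in the support to remove this freedom. Crimmins and Fienup[5] then treated any finite number of intervals obeying a separation condition. They showed that if both functions vanish outside these intervals and every part of $f$ is nonzero, then only zeros shared by the transforms of all the parts can be flipped, apart from a possible conjugate reflection when there are two parts. Reference 6 surveys the subject.

The proof in Ref. 5 is the only one of the full theorem known to the present author. It first recovers the Fourier modulus of each part, with one calculation for three or more parts and another for two. It then applies the zero-flipping theorem to each part. Finally it shows that the resulting sets of flipped zeros, multiplicities, shifts, and constants all agree.

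Related results concern other data or discrete signals. Beinert[7] recovers two functions, under a condition on their zeros, from their Fourier moduli and that of their sum. Leshem *et al.*[8] reduce the discrete problem with two separated parts to the recovery of a sign. Usevich *et al.*[9] use greatest common divisors to show that, for polynomials whose autocorrelations and cross correlations are all known, the ambiguity lies in one common factor.

In this paper the transform of each part of the second function is divided by that of the corresponding part of $f$. The cross correlations show at once that these quotients coincide, except possibly when there are two parts, and one factorization settles that exception. What remains is a single meromorphic function whose poles are the flipped zeros. The moduli of the individual parts are never recovered, and there are no separate representations to reconcile.

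The opening step, which isolates the cross correlations, is taken from Ref. 5. The use of a third index to link two others is familiar from the completion of rank-one matrices in sparse phase retrieval.[10] The closing step is the classical factorization argument for zero flipping[1–3] (see also McDonald[11]). It is written out here, so that the only results quoted, beyond elementary Fourier analysis and function theory, are Hadamard's factorization theorem and the Blaschke condition.

## EQUIVALENT SOLUTIONS

For a function $f$ on the line and a meromorphic function $K$ on the plane, write

$$\tilde f(x)=\overline{f(-x)},\qquad K^*(w)=\overline{K(\overline w)}.$$

The transform of $\tilde f$ is $F^*$, and $F^*=\overline F$ on the real axis. Hence shifts, constant phase factors, and the passage from $f$ to $\tilde f$ all preserve the Fourier modulus. We call $g$ *equivalent* to $f$, and write $g\approx f$, if $g$ or $\tilde g$ equals $Cf(x+c)$ for some real $c$ and some $C$ with $|C|=1$. In terms of transforms, this says that $G$ or $G^*$ equals $Ce^{icw}F$.

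## THE THEOREM

Fix bounded closed intervals $I_1,\dots,I_N$, where $N\ge1$, and let $I_m-I_n$ be the set of differences $x-y$ with $x\in I_m$ and $y\in I_n$.

*Separation Condition:* Whenever $m\ne n$, the set $I_m-I_n$ is disjoint from every $I_j-I_k$ with $(j,k)\neq(m,n)$, including those with $j=k$.

The intervals $[0,1]$, $[3,4]$, and $[9,10]$ are an example. The condition forces the $I_n$ to be disjoint, because $0\in I_1-I_1$.

Let $f$ and $g$ be square-integrable functions that vanish outside the union of the $I_n$. Their *parts* $f_n$ and $g_n$ are their products with the indicator function of $I_n$. Capital letters denote transforms, so that $F=\sum F_n$ and $G=\sum G_n$. Let $B$ be the set of nonreal points at which $F_1,\dots,F_N$ all vanish.

*Theorem* (Crimmins and Fienup[5]): Suppose that the separation condition holds, that no $f_n$ is zero almost everywhere, and that $|F(u)|=|G(u)|$ for every real $u$. Then there are a real number $c$, a complex number $C$ of modulus one, a possibly empty set $B_0\subseteq B$, and positive integers $\alpha(z)$ for $z\in B_0$, with the following properties. The product

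$$\Phi(w)=\prod_{z\in B_0}\left(\frac{1-w/\overline z}{1-w/z}\right)^{\alpha(z)}$$

converges absolutely for $w\notin B_0$, and either

$$G_n(w)=Ce^{icw}\Phi(w)F_n(w),\qquad n=1,\dots,N, \tag{a}$$

or else $N=2$ and

$$G_1^*(w)=Ce^{icw}\Phi(w)F_2(w),\qquad G_2^*(w)=Ce^{icw}\Phi(w)F_1(w). \tag{b}$$

Appendix A contains the proof. When $B$ is empty we have $\Phi\equiv1$, and adding the equations in (a) or in (b) shows that $G$ or $G^*$ equals $Ce^{icw}F$. This gives the uniqueness statement of Ref. 5.

*Corollary:* Under the hypotheses of the theorem, if $B$ is empty, then $g\approx f$.

## CONCLUSIONS

The theorem comes down to the existence of one meromorphic function that carries the transforms of all the parts of $f$ to those of $g$, or to those of $\tilde g$ with the two parts interchanged. Its poles must be cancelled by zeros of every $F_n$, which is why only common zeros can be flipped. Alternative (b) is needed for $N=2$ because there is then no third part through which to compare the two quotients.

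The construction of this multiplier uses only the separation of the cross correlations and arithmetic with meromorphic functions. The restriction to one variable enters when the multiplier is written as a product. No uniqueness in higher dimensions is claimed here. Novikov and Xu[12] give examples of nonuniqueness with disconnected support in that setting.

## APPENDIX A. PROOF OF THE THEOREM

We use two textbook facts, in which zeros are repeated according to multiplicity.

*Hadamard's theorem:*[13] If $E\not\equiv0$ is entire and $|E(w)|\le Me^{L|w|}$, then

$$E(w)=w^ke^{a+bw}\prod_z(1-w/z)e^{w/z}$$

for some integer $k\geq0$ and complex constants $a$ and $b$. The product runs over the nonzero zeros of $E$ and converges absolutely.

*The Blaschke condition:*[14] If $E\not\equiv0$ is bounded and analytic in the upper or the lower half-plane, then its zeros there satisfy $\sum|\operatorname{Im}z|/(1+|z|^2)<\infty$.

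Equations between capital letters below are identities in the field of meromorphic functions on the plane. No $F_n$ is identically zero, and neither is $F$.

The hypothesis $|F(u)|=|G(u)|$ gives $FF^*=GG^*$. Inverting the transform, with $*$ denoting convolution, we obtain

$$\sum_{m,n}f_m*\tilde f_n=\sum_{m,n}g_m*\tilde g_n .$$

The two terms with index $(m,n)$ vanish outside $I_m-I_n$. If $m\ne n$, all other terms vanish on that set by the separation condition. These two terms are therefore equal, and so $F_mF_n^*=G_mG_n^*$. In particular, neither factor on the right is identically zero. Putting $R_m=G_m/F_m$, we have

$$R_m=F_n^*/G_n^*\qquad\text{whenever } m\ne n. \tag{1}$$

### Case I: The $R_m$ Are All Equal

Call their common value $R$. Then

$$G_n=RF_n,\qquad n=1,\dots,N. \tag{2}$$

### Case II: Two of the $R_m$ Differ

Here $N=2$, since a third index $n$ would make both of them equal to $F_n^*/G_n^*$ by Eq. (1). The definition of $R_m$ and Eq. (1) give

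$$\begin{aligned}
GG^*&=(R_1F_1+R_2F_2)(G_1^*+G_2^*),\\
FF^*&=(F_1+F_2)(R_2G_1^*+R_1G_2^*).
\end{aligned}$$

Subtraction yields

$$0=(R_1-R_2)(F_1G_1^*-F_2G_2^*).$$

Since $R_1\ne R_2$, it follows that $G_1^*/F_2=G_2^*/F_1$. Call this quotient $R$. Then

$$G_1^*=RF_2,\qquad G_2^*=RF_1. \tag{3}$$

### The Form of $R$

In both cases every $RF_n$ is entire, and $R=H/F$, where $H$ is $G$ or $G^*$. Since $HH^*=FF^*$, we have $RR^*=1$. Thus $R$ has modulus one on the real axis, with no zeros or poles there. Its zeros are the conjugates of its poles, with the same orders.

Let $B_0$ be the set of poles of $R$, and let $\alpha(z)$ be the order of the pole at $z$. Because $RF_n$ is entire, each pole is a zero of every $F_n$. Hence $B_0\subseteq B$.

Choose $L$ so that all the $I_n$ lie in $[-L,L]$. The defining integrals bound $|F(w)|$ and $|H(w)|$ by $Me^{L|v|}$ for some $M$. Divide the Hadamard factorization of $H$ by that of $F$ and cancel the common factors. Only the zeros and poles of $R$ remain, so that

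$$R(w)=e^{a+bw}\prod_{z\in B_0}\left[\frac{1-w/\overline z}{1-w/z}\,e^{w(1/\overline z-1/z)}\right]^{\alpha(z)} \tag{4}$$

for some constants $a$ and $b$.

The functions $e^{iLw}F$ and $e^{-iLw}F$ are bounded in the upper and lower half-planes, respectively, so the nonreal zeros of $F$ satisfy the Blaschke condition. Each $z\in B_0$ is a zero of $F$ of order at least $\alpha(z)$, and $B_0$ avoids a neighborhood of the origin. Therefore

$$\sum_{z\in B_0}\alpha(z)\left|\frac1{\overline z}-\frac1z\right|=2\sum_{z\in B_0}\alpha(z)\frac{|\operatorname{Im}z|}{|z|^2}<\infty .$$

The exponentials inside the product in Eq. (4) thus form an absolutely convergent product of their own, equal to $e^{sw}$ for some constant $s$. Removing them leaves the absolutely convergent product $\Phi$, and

$$R(w)=e^{a+(b+s)w}\,\Phi(w).$$

On the real axis, $R$ and every factor of $\Phi$ have modulus one. Hence $a$ and $b+s$ are purely imaginary, that is, $R=Ce^{icw}\Phi$ with $|C|=1$ and $c$ real. Equation (2) is now conclusion (a), and Eqs. (3) are conclusion (b). ∎
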